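# OPTIMAL SAMPLE COMPLEXITY OF LEARNING THRESHOLD DYNAMICAL SYSTEMS UNDER CLASSIFICATION NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A threshold dynamical system on a known $n$-vertex graph can be PAC learned from $O\big(n\log(n/\delta)/(\epsilon(1-2\bar\eta)^2)\big)$ noisy snapshots, where $\bar\eta$ bounds the noise rates $\eta_v$ of the vertices. We improve this bound to
$$O\left(\frac1\epsilon\left(\sum_v\frac{1}{(1-2\eta_v)^2}+\max_v\frac{\log(1/\delta)}{(1-2\eta_v)^2}\right)\right).$$
For systems defined on closed neighborhoods, we prove a matching lower bound for *every* graph and *every* choice of rates. When the noise is independent across vertices, vertex-wise empirical risk minimization attains the optimum, although its previous guarantee was quadratic in $n/\epsilon$. When the noise may be correlated, no learner that treats the vertices separately attains it. For that case we give a new algorithm with optimal sample size and running time polynomial in the input size and $1/\delta$.

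## 1 INTRODUCTION

**Background and Motivation.** In a threshold dynamical system, a vertex becomes active when enough of its neighborhood is active (Granovetter, 1978). Anonymous (n.d.), called the *source paper* below, introduced the problem of learning such systems from noisy snapshots. Its main result, Theorem 4.2 there, states that the algorithm VisRange succeeds with
$$O\left(\frac{1}{(1-2\bar\eta)^2}\cdot\frac n\epsilon\cdot\log\frac n\delta\right)\tag{1}$$
samples. For the simpler algorithm V-ERM, its bound is larger by a factor $n/\epsilon$. The lower bound quoted there has $n+\log(1/\delta)$ in place of $n\log(n/\delta)$.

**Problem description.** The learner knows the graph and receives random configurations together with noisy copies of their successors. With probability $1-\delta$, it must return a system that predicts the *entire* successor on all but an $\epsilon$ fraction of configurations.

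**Challenges.** Asking every vertex to have error at most $\epsilon/n$ is what produces the factor $\log(n/\delta)$ in (1). To avoid it, we must let some vertices do badly and control the union of their error regions, which are dependent. Correlated noise adds an algorithmic difficulty: a few unlucky snapshots can mislead many vertices at once.

**Our contributions.** Put
$$\gamma_v=1-2\eta_v,\qquad \Gamma=\sum_v\gamma_v^{-2},\qquad \Lambda=\max_v\gamma_v^{-2}.$$

- **Independent noise.** V-ERM succeeds with $45(\Gamma+\Lambda\ln(1/\delta))/\epsilon$ samples (Theorem 3.2). It is not told $\epsilon$, $\delta$ or the rates.
- **Correlated noise.** A new algorithm, PruneSelect, achieves the same order under arbitrary correlation between vertices (Theorem 4.3). Vertex-by-vertex learners, including all three algorithms of the source paper, can need $\Omega(\Gamma\log(1/\delta)/\epsilon)$ samples here (Theorem 4.5).
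- **Tightness.** On every graph, every learner needs $(\Gamma+\Lambda\ln(1/\delta))/(80\epsilon)$ samples (Theorem 4.4).

With equal rates, the gain over (1) is of order $\log n$ for fixed $\delta$, and of order $n$ for $\delta=2^{-n}$. If one vertex dominates $\Gamma$, the gain is of order $n\log n$ for fixed $\delta$.

**Related work.** Noise-free learning of threshold systems is studied by Adiga et al. (2019) and Qiu et al. (2024a; 2024b). The last of these shows that the Natarajan dimension is $n$. Our lower bound uses such a shattered set, and we credit the idea of building it by depth-first search to that work. To our knowledge, (1) is the best bound previously stated for the noisy problem.

For a *single* threshold, rates without a logarithm under bounded noise are known (Massart & Nédélec, 2006; Giné & Koltchinskii, 2006; see also Hanneke, 2016). Summing them over the vertices already removes the factor $\log n$ for fixed $\delta$. It does not give the additive dependence on $\log(1/\delta)$, and Theorem 4.5 shows that single-vertex guarantees alone cannot. Without noise, additive bounds follow from stable compression (Bousquet et al., 2020). Among recent results, Hanneke et al. (2026) treat binary labels. Li et al. (2026) treat multiclass labels up to logarithmic factors, with fast rates governed by a gap between label probabilities. For whole successors, that gap can be exponentially small in $n$.

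Lemma 3.1 refines the strip argument for rectangles (Blumer et al., 1989). Our selection rule is that of Birgé (2006), and voting by blocks follows median-of-means tournaments (Lugosi & Mendelson, 2019). Estimating a noise rate from the minimum empirical loss goes back to Angluin & Laird (1988). The lower bounds use the methods of Le Cam and Assouad (see Tsybakov, 2009).

## 2 PRELIMINARIES

### 2.1 DISCRETE DYNAMICAL SYSTEMS

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $\mathcal V=\{1,\dots,n\}$. A *configuration* is a vector $C\in\{0,1\}^n$. Let $\mathrm{score}(C,v)$ count the state-1 vertices in the closed neighborhood $N[v]$. A *system* $h$ has thresholds $\tau_v\in\{0,\dots,\deg_v+1\}$, and $h(C)[v]=1$ exactly when $\mathrm{score}(C,v)\ge\tau_v$. The class of all systems on $\mathcal G$ is $\mathcal H$.

**Remark 1.** Closed neighborhoods follow Qiu et al. (2024a) and match the score range in the source paper. With open neighborhoods, all upper bounds and Theorem 4.5 hold verbatim. Theorem 4.4 then holds whenever $n\ge2$ and no vertex's neighborhood contains another's.

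### 2.2 LEARNING UNDER NOISE

Fix a target $h^*\in\mathcal H$ with thresholds $\tau_v^*$, and an unknown distribution $\mathcal D$. A training set $\mathcal T$ consists of $q$ i.i.d. examples $(C_j,\hat C_j)$ with *inputs* $C_j\sim\mathcal D$. Let $\xi_{j,v}=+1$ if $\hat C_j[v]=h^*(C_j)[v]$, and $\xi_{j,v}=-1$ otherwise. Throughout, we assume the bounded (Massart) noise condition
$$\Pr[\xi_{j,v}=-1\mid C_j]\le\eta_v<1/2.\tag{2}$$
The noise has *constant rates* if (2) always holds with equality. It is *independent* if $\xi_{j,1},\dots,\xi_{j,n}$ are independent given $C_j$.

Let $err_{\mathcal D}(h)=\Pr_{C\sim\mathcal D}[h(C)\ne h^*(C)]$. An algorithm **$(\epsilon,\delta)$-learns** if, for every $h^*$, every $\mathcal D$ and all noise of the stated type, its output has error at most $\epsilon$ with probability at least $1-\delta$. Here $\epsilon,\delta\in(0,1)$.

**Remark 2.** The source paper has unknown constant rates. Its discussion suggests independent noise, but its proof of (1) does not use independence. We improve (1) under both readings.

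## 3 VERTEX-WISE ERM UNDER INDEPENDENT NOISE

### 3.1 FROM TRAINING MISTAKES TO PREDICTION ERROR

Let $M_{\mathcal T}(h)=|\{j:h(C_j)\ne h^*(C_j)\}|$. The learner cannot observe this quantity. It controls the error of all systems at once, at a cost linear in $n$, even though $\log|\mathcal H|$ can be of order $n\log n$. Complete proofs of all results are in Appendix A.

**Lemma 3.1.** *Suppose $q\epsilon\ge16(n\ln8+\ln(1/\delta))$. With probability at least $1-\delta$, every $h\in\mathcal H$ with $M_{\mathcal T}(h)\le q\epsilon/4$ has $err_{\mathcal D}(h)<\epsilon$.*

### 3.2 THE SAMPLE COMPLEXITY OF V-ERM

**The algorithm V-ERM.** This algorithm is from the source paper. For each $v$, it picks a threshold that minimizes the number of disagreements with the observed bits $\hat C_j[v]$. Ties may be broken arbitrarily.

**Intuition of the proof.** The number of true mistakes at $v$ is at most the last time that one of two random walks with drift $\gamma_v$ is nonpositive. These times have exponential tails at scale $\gamma_v^{-2}$. Given the inputs, they are independent across vertices, so their sum concentrates.

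**Theorem 3.2.** *Under independent noise, V-ERM $(\epsilon,\delta)$-learns whenever*
$$q\ge45\,\frac{\Gamma+\Lambda\ln(1/\delta)}{\epsilon}.$$
*Without independence, it does so whenever $q\ge45\,\Gamma(1+\ln(1/\delta))/\epsilon$.*

## 4 LEARNING BASED ON PRUNING

We now drop independence. PruneSelect uses two training sets $\mathcal T_1,\mathcal T_2$ of size $m$ each. It builds a list of candidates from the first and selects one using the second. For now, the bounds $\eta_v$ are given. Fix $\kappa\ge1$ and set
$$L=\ln\frac9\delta,\qquad b_v=\left\lceil\frac{12\kappa}{\gamma_v^2}\right\rceil,\qquad B=\sum_vb_v,\qquad K=\left\lfloor\frac{L}{4\kappa}\right\rfloor.$$
Note that $b_v\le13\kappa\gamma_v^{-2}$.

**Blocks.** Given a set $J$ of examples, sort it by increasing score of $v$, breaking ties by index. Split it into consecutive *$v$-blocks* of size $b_v$, followed by a remainder of size less than $b_v$. Given $J$, the blocks depend only on the inputs.

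### 4.1 BUILDING A LIST OF CANDIDATES

**Cuts and moves.** A *cut* $i\in\{0,\dots,\lfloor|J|/b_v\rfloor\}$ labels the first $ib_v$ examples in this order 0 and the others 1. Let $i_v(J)$ be the smallest cut with the fewest disagreements with the bits $\hat C_j[v]$, $j\in J$. Let $z_v(J,\tau)$ count the examples of $J$ on which $v$ has score below $\tau$. The system $h_J$ gives each $v$ a threshold $\tau$ minimizing $|z_v(J,\tau)-b_vi_v(J)|$.

For a nonzero integer $r$, the *move* $(v,r)$ deletes from $J$ the $|r|$ blocks between the cuts $i_v(J)-r$ and $i_v(J)$. It does nothing if $i_v(J)-r$ is not a cut. Deleted examples are removed for **all** vertices.

**The pruning stage.** Perform $\lceil2L\cdot6^K\rceil$ independent rounds of the following procedure.

1. Set $J=\mathcal T_1$ and add $h_J$ to the list $\mathcal L$.
2. Repeat $K$ times: draw $v$ with probability $b_v/B$, independently draw $r\ne0$ with probability $3^{-|r|}$, make the move $(v,r)$, and add $h_J$ to $\mathcal L$.

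Since $L>2$, $K+1\le L$ and $\ln6<2$, we have
$$|\mathcal L|\le3L^2e^{L/(2\kappa)}\le e^{2L}.\tag{3}$$

**Intuition of the proof.** A cut that is $r$ blocks from the truth is adjacent to $r$ blocks whose combined vote is misleading. If the cuts are far from the truth on average, a random move has a reasonable chance of deleting exactly such blocks. A long sequence of these deletions would expose many disjoint misleading sets of examples, which is unlikely.

**Lemma 4.1.** *With probability at least $1-5e^{-L}$, some $g\in\mathcal L$ satisfies $M_{\mathcal T_1}(g)\le52(\kappa\Gamma+\Lambda L)$.*

### 4.2 SELECTING FROM THE LIST

**Contests.** A contest between $g$ and $h$ starts with all of $\mathcal T_2$ unused. For $v=1,\dots,n$, take the unused examples on which $g$ and $h$ differ at $v$, form their $v$-blocks, and mark the examples in those blocks as used. Each block awards $b_v$ points to the system, if any, that agrees with a strict majority of its observed bits at $v$. Let $W$ be the total size of the blocks. A system *beats* the other if it receives more than $W/2$ points.

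**The selection stage.** Let $d(g,h)$ count the examples of $\mathcal T_2$ with $g(C_j)\ne h(C_j)$. Output an $\hat h\in\mathcal L$ minimizing
$$\mathrm{rad}(h)=\max\{d(h,g):g\in\mathcal L,\ h\text{ does not beat }g\}.$$
The maximum is defined because no system beats itself.

**Lemma 4.2.** *Fix a list $\mathcal L$ satisfying (3), a member $g$, and the inputs of $\mathcal T_2$. With probability at least $1-e^{-L}$,*
$$M_{\mathcal T_2}(\hat h)\le5M_{\mathcal T_2}(g)+5B+96\Lambda L.$$

**Theorem 4.3.** *Assume (2), with arbitrary correlation between vertices. For every $\kappa\ge1$, PruneSelect $(\epsilon,\delta)$-learns from*
$$q=O\left(\frac{\kappa\Gamma+\Lambda\ln(1/\delta)}{\epsilon}\right)$$
*samples in time $\delta^{-1/\kappa}\,\mathrm{poly}(n,q)$, and outputs a member of $\mathcal H$. If the noise has constant rates, the same bounds are achievable without knowing the rates.*

Taking $\kappa=1$ gives the bound in the abstract.

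### 4.3 TIGHTNESS OF THE SAMPLE COMPLEXITY BOUND

The first lower bound also applies to randomized learners and to learners whose output is not in $\mathcal H$.

**Theorem 4.4.** *Fix any graph, any rates $\eta_v\in[0,1/2)$, and $\epsilon,\delta\le1/16$. Every algorithm that $(\epsilon,\delta)$-learns under independent noise with these constant rates, even knowing the rates, needs*
$$q\ge\frac{\Gamma+\Lambda\ln(1/\delta)}{80\epsilon}.$$

Call a learner *local* if its threshold for $v$ depends on the data only through the sequence $(\mathrm{score}(C_j,v),\hat C_j[v])_{j\le q}$. VisScore and VisRange from the source paper are local, and so is V-ERM with a fixed tie-breaking rule.

**Theorem 4.5.** *Let $\mathcal G$ be a cycle with $n\ge5$, let all rates equal $\eta\in[1/3,1/2)$, and let $\epsilon,\delta\le1/16$. Suppose the noise complements the whole successor with probability $\eta$ and otherwise leaves it intact. Every local algorithm that $(\epsilon,\delta)$-learns needs $q\ge\Gamma\ln(1/\delta)/(144\epsilon)$.*

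**Remark 3.** If only the thresholds in a set $\mathcal V'$ are unknown, Theorems 3.2, 4.3 and 4.4 hold with $\Gamma$ and $\Lambda$ computed over $\mathcal V'$. One simply lets $v$ range over $\mathcal V'$ in the proofs. This determines the benefit of known thresholds, a question raised in the source paper.

## 5 FUTURE WORK

Under correlated noise, PruneSelect reaches the optimal sample size in time polynomial in $1/\delta$, with an arbitrarily small constant exponent. We do not know whether time polynomial in $\log(1/\delta)$ is possible, as it is under independent noise. We also leave open the graph-by-graph sample complexity for open neighborhoods when some neighborhoods are nested.

## REFERENCES

A. Adiga, C. J. Kuhlman, M. Marathe, S. S. Ravi, and A. Vullikanti. PAC learnability of node functions in networked dynamical systems. *ICML*, 2019.

D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2, 1988.

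Anonymous. Learnability of discrete dynamical systems under high classification noise. Manuscript under double-blind review, n.d.

L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42, 2006.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36, 1989.

O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.*, 34, 2006.

M. Granovetter. Threshold models of collective behavior. *Amer. J. Sociology*, 83, 1978.

S. Hanneke. Refined error bounds for several learning algorithms. *JMLR*, 17, 2016.

S. Hanneke, H. Wang, and M. Xu. Optimal learning under Tsybakov noise. arXiv:2608.08416, 2026.

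X. Li, A. Han, J. Jiang, and J. Gao. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.

G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 47, 2019.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 34, 2006.

Z. Qiu et al. Learning the topology and behavior of discrete dynamical systems. *AAAI*, 2024a.

Z. Qiu et al. Efficient PAC learnability of dynamical systems over multilayer networks. *ICML*, 2024b.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A APPENDIX

### A.1 A BOUND FOR RANDOM WALKS

Given all inputs, the noise vectors of different examples are independent, and each $\xi_{j,v}$ has mean at least $\gamma_v$.

**Claim A.1.** *Let $S_k$ be the partial sums of independent $\pm1$ variables with means at least $\gamma>0$. For $a,t\ge0$,*
$$\Pr[S_k\le-t\text{ for some }k\ge a]\le e^{-\gamma^2a/2-\gamma t}.$$

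*Proof.* By Hoeffding's lemma, each step $\xi$ satisfies $\mathbb Ee^{-\gamma\xi}\le e^{-\gamma^2/2}$. Hence $\exp(-\gamma S_k+\gamma^2k/2)$ is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, it ever reaches the level $x=e^{\gamma t+\gamma^2a/2}$ with probability at most $1/x$. ∎

### A.2 PROOFS FOR SECTION 3

**Detailed proof of Lemma 3.1.** We construct at most $8^n$ sets, each of mass at least $\epsilon/2$, such that every system with error at least $\epsilon$ is wrong throughout one of them.

Let $E_v(\tau)$ be the set of configurations on which the thresholds $\tau$ and $\tau_v^*$ give different outputs at $v$. The sets with $\tau\ge\tau_v^*$ form a chain under inclusion, as do those with $\tau\le\tau_v^*$. Both chains contain $\emptyset$. Put $\theta=\epsilon/(2n)$.

A *code* specifies, for each $v$, one of its two chains and an integer $k_v\ge0$, with $\sum_vk_v=n$. There are $2^n\binom{2n-1}{n}\le8^n$ codes. To decode, start with $U_0=\emptyset$. For $v=1,\dots,n$, let $A_v$ be the smallest member of the chosen chain with
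$$\mathcal D(A_v\setminus U_{v-1})\ge k_v\theta,$$
and put $U_v=U_{v-1}\cup A_v$. Discard the code if some $A_v$ does not exist. Every remaining code yields a set $U_n$ of mass at least $n\theta=\epsilon/2$.

Let $h$ have thresholds $\tau_v$ and error at least $\epsilon$, and write $E_v=E_v(\tau_v)$. For each $v$, choose a chain containing $E_v$. While decoding, set
$$k_v=\min\Big\{\big\lfloor\mathcal D(E_v\setminus U_{v-1})/\theta\big\rfloor,\ n-\sum_{u<v}k_u\Big\}.$$
Then $A_v$ exists and $A_v\subseteq E_v$. If $\sum_vk_v<n$, the first term attains every minimum, and so
$$err_{\mathcal D}(h)=\sum_v\mathcal D\Big(E_v\setminus\bigcup_{u<v}E_u\Big)\le\sum_v\mathcal D(E_v\setminus U_{v-1})<\theta\sum_v(k_v+1)<\epsilon.$$
This is a contradiction. We have therefore defined a code, and $h$ is wrong throughout its set $U_n$.

The decoded sets do not depend on $\mathcal T$. By the Chernoff and union bounds, all of them contain more than $q\epsilon/4$ training inputs, except with probability $8^ne^{-q\epsilon/16}\le\delta$. ∎

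**Detailed proof of Theorem 3.2.** Condition on the inputs and fix $v$. List the examples with score at least $\tau_v^*$ by increasing score, and list the others by decreasing score. Break ties by index. The examples on which a threshold $\tau$ is wrong at $v$ form a prefix of one list. The empirical loss of $\tau$ minus that of $\tau_v^*$ equals the sum of $\xi_{j,v}$ over this prefix.

Let $X_v$ be the greatest length of a prefix of either list with nonpositive sum. Every output $h$ of V-ERM satisfies $M_{\mathcal T}(h)\le\sum_vX_v$.

By Claim A.1, $\Pr[X_v\ge a]\le2e^{-\gamma_v^2a/2}$. Thus $\gamma_v^2X_v/2$ is stochastically dominated by $\ln2$ plus a standard exponential variable. Hence
$$\mathbb E\exp(u\gamma_v^2X_v/2)\le\frac{2^u}{1-u}\le8^u\qquad(0\le u\le1/2).\tag{4}$$

Under independent noise the $X_v$ are independent. Applying (4) with $u=\gamma_v^{-2}/(2\Lambda)$ and multiplying over $v$ gives
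$$\mathbb E\exp\Big(\frac1{4\Lambda}\sum_vX_v\Big)\le8^{\Gamma/(2\Lambda)}.$$
By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_vX_v\le2\Gamma\ln8+4\Lambda\ln(2/\delta)\le7\big(\Gamma+\Lambda\ln(1/\delta)\big)\le q\epsilon/4.$$

Without independence, Jensen's inequality and (4) with $u=1/2$ give
$$\mathbb E\exp\Big(\frac1{4\Gamma}\sum_vX_v\Big)\le\sum_v\frac{\gamma_v^{-2}}{\Gamma}\,\mathbb Ee^{\gamma_v^2X_v/4}\le\sqrt8.$$
So, with probability at least $1-\delta/2$, we have $\sum_vX_v\le7\Gamma(1+\ln(1/\delta))\le q\epsilon/4$.

In both cases $q\epsilon\ge45(n+\ln(1/\delta))\ge16(n\ln8+\ln(2/\delta))$. Lemma 3.1, applied with $\delta/2$, completes the proof. ∎

### A.3 PROOFS OF THE UPPER BOUNDS IN SECTION 4

**Detailed proof of Lemma 4.1.** Condition on the inputs of $\mathcal T_1$.

*Step 1: displacements.* Write $z^*=z_v(J,\tau_v^*)$. In the sorted order for $v$, the first $z^*$ examples of $J$ have true bit 0 and the others have true bit 1. Let $r_v(J)$ be $i_v(J)-z^*/b_v$ rounded toward zero, and put
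$$\Phi(J)=\sum_vb_v|r_v(J)|.$$
By its definition, the threshold $\tau$ of $v$ in $h_J$ satisfies
$$|z_v(J,\tau)-z^*|\le2|b_vi_v(J)-z^*|\le2b_v(|r_v(J)|+1).$$
The left side counts the mistakes of $h_J$ at $v$ on $J$. Therefore
$$M_{\mathcal T_1}(h_J)\le(m-|J|)+2\Phi(J)+2B.\tag{5}$$

For $r\ne0$, let $R(J,v,r)$ be the union of the blocks between the cuts $i$ and $i+r$, where $i=\lceil z^*/b_v\rceil$ if $r>0$ and $i=\lfloor z^*/b_v\rfloor$ if $r<0$. It is undefined unless both are cuts. For fixed $J,v,r$, this set **does not depend on the noise**.

Suppose $r=r_v(J)\ne0$. Then $i$ is a cut and $i+r=i_v(J)$, so the move $(v,r)$ deletes exactly $R(J,v,r)$. On this set the cut $i$ is right and the cut $i_v(J)$ is wrong. Elsewhere the two cuts agree. The optimality of $i_v(J)$ gives
$$\sum_{j\in R(J,v,r)}\xi_{j,v}\le0.\tag{6}$$

*Step 2: a guided run.* For the analysis only, start at $J=\mathcal T_1$. While $\Phi(J)>B$, draw $v$ with probability $b_v|r_v(J)|/\Phi(J)$ and make the move $(v,r_v(J))$. Each move shrinks $J$, so the run stops. Its *length* $\ell$ is the number of blocks deleted.

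Fix a sequence of moves $\pi=((v_1,r_1),\dots,(v_t,r_t))$. For every value of the noise,
$$\Pr[\text{the guided run is }\pi\mid\text{noise}]\le w(\pi):=\prod_{s=1}^t\frac{b_{v_s}|r_s|}{B}.\tag{7}$$
Define $J_0=\mathcal T_1$, $R_s=R(J_{s-1},v_s,r_s)$ and $J_s=J_{s-1}\setminus R_s$. The run can equal $\pi$ only if all these sets are defined and satisfy (6).

The sets $R_s$ are disjoint and do not depend on the noise. So the $t$ events (6) are independent, whatever the correlation between vertices. By Claim A.1, the $s$-th event has probability at most $\exp(-\gamma_{v_s}^2b_{v_s}|r_s|/2)\le e^{-6\kappa|r_s|}$. Summing over $\pi$ and using $\sum_vb_v/B=1$, we get
$$\mathbb Ee^{4\kappa\ell}\le\sum_{t\ge0}\Big(2\sum_{r\ge1}re^{-2\kappa r}\Big)^t\le2,$$
because $2e^{-2}/(1-e^{-2})^2<1/2$. Hence $\Pr[\ell>K]\le2e^{-4\kappa(K+1)}\le2e^{-L}$. By Markov's inequality, with probability at least $1-4e^{-L}$ the noise satisfies
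$$\Pr[\ell\le K\mid\text{noise}]\ge1/2.\tag{8}$$

*Step 3: the algorithm reproduces a short guided run.* Fix noise satisfying (8). Let $\pi$ be a possible complete guided run of length at most $K$, so that it has at most $K$ moves. A round of the algorithm begins with the moves $\pi$ with probability
$$\prod_s\frac{b_{v_s}}{B}3^{-|r_s|}\ge6^{-K}w(\pi),$$
where we used $|r|\le2^{|r|}$. No complete guided run is a proper prefix of another, so these events are disjoint. By (7) and (8), one of them occurs with probability at least $6^{-K}/2$.

Thus, except with probability $e^{-L}$, some round reproduces such a run. The list then contains a system $h_J$ with $\Phi(J)\le B$ and $m-|J|\le K\max_vb_v\le13\Lambda L/4$. By (5),
$$M_{\mathcal T_1}(h_J)\le13\Lambda L/4+4B\le52(\kappa\Gamma+\Lambda L).\qquad∎$$

**Detailed proof of Lemma 4.2.** Write $M=M_{\mathcal T_2}(g)$, and consider the contest between $g$ and some $h\in\mathcal L$. Its blocks are disjoint and do not depend on the noise. An example on which $g$ and $h$ differ, and which is never used, lies in the remainder of some vertex. Hence $W\ge d(g,h)-B$.

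On the examples where $g$ and $h$ differ at $v$, the output of $g$ at $v$ is constant, and the true bit is monotone in the score. So at most one $v$-block contains both correct and incorrect predictions of $g$ at $v$. These mixed blocks have total size at most $B$. The blocks on which $g$ is wrong throughout have total size at most $M$.

On every other $v$-block, $g$ is right at $v$ throughout. By Claim A.1, it fails to receive that block's points with probability $p\le e^{-\gamma_v^2b_v/2}$, independently across blocks. Let $X$ be the total size of the blocks where this happens. With $x=b_v/(4\Lambda)\le\gamma_v^2b_v/4$, we have
$$1+p(e^x-1)\le1+xpe^x\le1+xe^{-3}\le e^{x/8}.$$
Multiplying over the blocks gives $\mathbb Ee^{X/(4\Lambda)}\le e^{W/(32\Lambda)}$, and so
$$\Pr[X\ge W/4]\le e^{-W/(32\Lambda)}.$$

Put $\rho=4M+5B+96\Lambda L$. If $d(g,h)>\rho$, then $W>4(M+B)$ and $W>96\Lambda L$. Except with probability $e^{-3L}$, the system $g$ then receives at least $W-B-M-X>W/2$ points.

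By (3), with probability at least $1-e^{-L}$, the system $g$ beats every such $h$. In that event $\mathrm{rad}(\hat h)\le\mathrm{rad}(g)\le\rho$. At least one of $g,\hat h$ does not beat the other, so $d(g,\hat h)\le\rho$. Finally, $M_{\mathcal T_2}(\hat h)\le M+\rho$. ∎

**Detailed proof of Theorem 4.3.** Put $Z=\kappa\Gamma+\Lambda L$ and take $m\ge17000Z/\epsilon$. Since $\Lambda\le\Gamma$, we have $Z=O(\kappa\Gamma+\Lambda\ln(1/\delta))$. Let $g\in\mathcal L$ minimize $M_{\mathcal T_1}$. Neither $g$ nor $\mathcal L$ depends on $\mathcal T_2$. The first step below fails with probability at most $5e^{-L}$, and each later step adds at most $e^{-L}$.

1. By Lemma 4.1, $M_{\mathcal T_1}(g)\le52Z\le m\epsilon/320$.
2. By Lemma 3.1 for $\mathcal T_1$ with accuracy $\epsilon/80$, we have $err_{\mathcal D}(g)<\epsilon/80$. The lemma applies because $m\epsilon/80\ge212Z\ge16(n\ln8+L)$.
3. By the Chernoff bound, $M_{\mathcal T_2}(g)\le m\epsilon/40$, except with probability $e^{-m\epsilon/240}\le e^{-L}$.
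4. By Lemma 4.2, $M_{\mathcal T_2}(\hat h)\le m\epsilon/8+96Z\le m\epsilon/4$.
5. By Lemma 3.1 for $\mathcal T_2$, we have $err_{\mathcal D}(\hat h)<\epsilon$.

The total failure probability is at most $9e^{-L}=\delta$.

*Running time.* Each move and each contest takes time polynomial in $n$ and $m$. Values $|r|>m$ have no effect and need not be distinguished. By (3), there are at most $81L^4\delta^{-1/\kappa}$ contests, and $L\le m$.

*Unknown constant rates.* Use a third training set of size $m\ge32(\Gamma+\Lambda\ln(4/\delta))$. Let $a_v$ be the fewest disagreements that any threshold of $v$ has on it, and put $\hat\gamma_v=1-2a_v/m$. Then
$$\hat\gamma_v=\frac1m\sum_j\xi_{j,v}+\frac2mY_v,$$
where $Y_v\ge0$ is the empirical loss of $\tau_v^*$ minus $a_v$. As in the proof of Theorem 3.2, $-Y_v$ is a prefix sum of one of two lists. Claim A.1 gives $\Pr[Y_v\ge m\gamma_v/8]\le2e^{-m\gamma_v^2/8}$. By Hoeffding's inequality, the first term is within $\gamma_v/4$ of $\gamma_v$, except with probability $2e^{-m\gamma_v^2/32}$.

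Consequently $\frac23\hat\gamma_v\in[\gamma_v/2,\gamma_v]$ for all $v$, except with probability
$$\sum_v4e^{-m\gamma_v^2/32}\le\delta\sum_ve^{-\Gamma\gamma_v^2}\le\delta\sum_v\frac1{\Gamma\gamma_v^2}=\delta.$$
Run PruneSelect with $\frac23\hat\gamma_v$ in place of $\gamma_v$, returning an arbitrary system if some estimate is nonpositive. On the event above, (2) holds for the corresponding rates, and $\Gamma$ and $\Lambda$ grow by at most a factor 4. Replacing $\delta$ by $\delta/2$ finishes the proof. ∎

### A.4 PROOFS OF THE LOWER BOUNDS IN SECTION 4

Write $\mathbf 0$ and $\mathbf 1$ for the two constant configurations.

**Claim A.2.** *Every graph has configurations $C^1,\dots,C^n$ with the following property. For each $v$, the score $s_v=\mathrm{score}(C^v,v)$ is at most $\deg_v$, and it differs from the score of $v$ under $\mathbf 1$ and under every $C^u$ with $u\ne v$.*

*Proof.* Take a depth-first search forest, so that every edge joins a vertex to one of its ancestors. Let $P_v$ be the vertex set of the path from the root of $v$'s tree to $v$. Let $C^v$ be zero exactly on $P_v$. Since $v\in P_v$, we have $s_v\le\deg_v<\mathrm{score}(\mathbf 1,v)$.

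If $u$ is a proper descendant of $v$, then $P_u$ contains $P_v$ and a child of $v$, so $\mathrm{score}(C^u,v)<s_v$. For any other $u\ne v$, the set $P_u\cap N[v]$ contains only proper ancestors of $v$. It is thus a proper subset of $P_v\cap N[v]$, so $\mathrm{score}(C^u,v)>s_v$. ∎

For open neighborhoods under the condition in Remark 1, the claim holds with $C^v$ zero exactly on the neighborhood of $v$. Then $s_v=0$, and the other scores are positive.

**Detailed proof of Theorem 4.4.** Put mass $p_v$ on $C^v$ and the remaining mass on $\mathbf 1$. For $\omega\in\{0,1\}^n$, let $h_\omega$ have thresholds $s_v+1-\omega_v$. Then $h_\omega(C^v)[v]=\omega_v$. By Claim A.2, changing $\omega_v$ changes no other output bit on the support.

Let $P,P'$ be the laws of one example under two targets that differ only in $\omega_v$. Their affinity is
$$\alpha=\sum_x\sqrt{P(x)P'(x)}=1-p_v+p_v\sqrt{1-\gamma_v^2}\ge1-p_v\gamma_v^2.$$
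By Le Cam's inequality, the two error probabilities of any test based on $q$ examples sum to at least $\alpha^{2q}/2$, and hence to at least
$$\tfrac12(1-p_v\gamma_v^2)^{2q}.\tag{9}$$

*The term $\Gamma$.* Take $p_v=16\epsilon\gamma_v^{-2}/\Gamma$, and draw $\omega$ uniformly. Suppose $q\le\Gamma/(64\epsilon)$. By Bernoulli's inequality, (9) is at least $1/4$. So the learner's output $h$ has $h(C^v)[v]\ne\omega_v$ with probability at least $1/8$. The variable
$$F=\sum_vp_v\,\mathbb 1\big(h(C^v)[v]\ne\omega_v\big)$$
therefore has mean at least $2\epsilon$. However, $F\le\min\{16\epsilon,err_{\mathcal D}(h)\}$, so the learning guarantee gives $\mathbb EF\le\epsilon+15\epsilon\delta<2\epsilon$. This contradiction shows that $\Gamma\le64q\epsilon$.

*The term $\Lambda$.* Choose $v$ with $\gamma_v^{-2}=\Lambda$. Take $p_v=2\epsilon$, and $p_u=0$ for $u\ne v$. An output with error at most $\epsilon$ identifies $\omega_v$. By (9),
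$$2\delta\ge\tfrac12(1-2\epsilon/\Lambda)^{2q}\ge\tfrac12e^{-8q\epsilon/\Lambda}.$$
For $\delta\le1/16$ we have $\ln(1/(4\delta))\ge\frac12\ln(1/\delta)$, so $\Lambda\ln(1/\delta)\le16q\epsilon$. Adding the two bounds proves the theorem. ∎

**Detailed proof of Theorem 4.5.** Put $\gamma=1-2\eta\le1/3$. Now let $C^v$ be zero exactly on the neighborhood of $v$. Give mass $p=4\epsilon/n$ to each $C^v$ and to $\mathbf 0$, and give the rest to $\mathbf 1$. On this support, $v$ has score zero exactly under $C^v$ and $\mathbf 0$.

For $i\in\{0,1\}$, let $P_i$ be the law of an example when all target thresholds equal $i$. Define an auxiliary law $P'$ as $P_0$, except that on input $\mathbf 0$ the successor is complemented with probability $(1+3\gamma)/2$. Under $P'$, given that $v$ has score zero, its observed bit is 0 with probability
$$\frac12\left(\frac{1-\gamma}2+\frac{1+3\gamma}2\right)=\frac{1+\gamma}2.$$
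Given any positive score, that probability is $\eta$. So the data seen at any single vertex have the same law under $P'$ as under $P_1$.

Let $Y$ be the fraction of vertices whose learned threshold is positive. Under $P_1$ the error is at least $4\epsilon(1-Y)$, so $\mathbb E_{P_1}Y\ge\frac34(1-\delta)\ge\frac58$. By locality and linearity of expectation, $\mathbb E_{P'}Y\ge\frac58$ as well. Hence $\Pr_{P'}[Y>1/4]\ge1/2$. Under $P_0$ the error is at least $4\epsilon Y$, so $\Pr_{P_0}[Y>1/4]\le\delta$.

The laws $P'$ and $P_0$ differ only on input $\mathbf 0$, and
$$\chi^2(P'\|P_0)=p\,\frac{(2\gamma)^2}{\eta(1-\eta)}\le18p\gamma^2.$$
Applying the Cauchy–Schwarz inequality to the likelihood ratio of $q$ examples gives
$$\tfrac14\le\Pr\nolimits_{P'}[Y>1/4]^2\le\delta\,(1+18p\gamma^2)^q.$$
Therefore
$$q\ge\frac{\ln(1/(4\delta))}{18p\gamma^2}\ge\frac{\Gamma\ln(1/\delta)}{144\epsilon}.\qquad∎$$
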